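# ADAPTIVE CONTINUAL LEARNING WITH ANY BASE LEARNER: PER-TASK GUARANTEES AND MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning (CL) asks one learner to cope with tasks that come and go. In Adaptive CL, a stream of $T$ samples consists of $k$ segments drawn from $m$ recurring distributions, with boundaries and identities hidden. The known regret bound for $d$-dimensional Lipschitz losses has order $\sqrt{T(md\log T+k\log(mT))}$. We give a reduction, TRIM, that accepts any i.i.d. learning algorithm. For all $\delta\in(0,1]$ at once, its regret is at most $1+\delta$ times the learning-curve bound of an oracle that sees the task identities, plus $O(\sqrt{Tk\log(em/\delta)})$. This overhead does not depend on the size of the model class. A finer guarantee holds on each task separately, adapts to the segment lengths, and covers losses with infinite variance. With matching lower bounds, we determine the minimax regret of Adaptive CL. It has order $\min\{T,\sqrt{T(md+k\min\{d,\log m\})}\}$, both for Lipschitz losses and for every class of VC dimension $d$.

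## 1 Introduction

A learner that operates for a long time meets the same tasks repeatedly. If each sample carried a task label, the learner could keep one model per task and train it on all data from that task. We call this strategy the Oracle. Task-free CL withholds the labels, so the learner must work out which old data are relevant now.

Anonymous [n.d.] formalized this problem as Adaptive CL and proposed the LEARN algorithm. Their main result, Proposition 3.1 of that paper, assumes parameters in a ball of radius $D$ in $\mathbb R^d$ and Lipschitz constants with second moment at most $v^2$. When tuned with $k$ and $m$, LEARN satisfies

$$\mathbb E[\mathrm{Regret}_T]=O\Big(Dv\sqrt T\sqrt{md\log(DvT)+k\log(mT)}\Big).\tag{1}$$

This leaves three gaps. The bound counts parameters, so it is vacuous for large models even when each task is easy to learn. It controls only the total regret, so a rare task may never be learned. Finally, no lower bound accompanies it.

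We address these gaps with TRIM (Tree-prior Recall of Individually trained Models). TRIM trains an arbitrary base learner on candidate sets of past rounds and learns when to use each resulting model. The main idea is that segment boundaries need not be located precisely. A segment can be trimmed to a coarse grid, and finer grids are needed only on a small number of rounds.

### 1.1 Main contributions

- **A per-task comparison with the Oracle.** Suppose a task occupies $T_j$ rounds in $k_j$ segments. Under finite variance, its regret is at most $1+\delta$ times the Oracle's bound, plus $O(\sqrt{T_jk_j\log(eT/(\delta T_j))})$. No Lipschitz or parametric assumption is needed (Theorem 3.1).

- **The minimax regret.** Under the assumptions of (1), and without knowing $k$ or $m$, TRIM has regret
$$O\Big(Dv\sum_{j=1}^m\sqrt{dT_j}+Dv\sum_{i=1}^k\sqrt{n_i\log(em)}\Big)\le O\Big(Dv\sqrt{T(md+k\log(em))}\Big),$$
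where $n_i$ are the segment lengths. We determine the minimax rate in every regime, also for heavy tails and for VC classes (Theorem 3.3).

- **Limits.** The extra cost of rare tasks is unavoidable (Proposition 3.4). So is an exponential number of training calls for black-box methods (Proposition 3.5).

### 1.2 Related work

**Tracking with long-term memory.** LEARN is a continuous version of mixing past posteriors [Bousquet and Warmuth, 2002]. That method was developed further by Koolen et al. [2012], Zheng et al. [2019] and Robinson and Herbster [2021]. Extensions cover piecewise Lipschitz losses [Balcan et al., 2020], kernel classes [Herbster et al., 2020] and hidden Markov experts [Koolen and van Erven, 2010]. Assos et al. [2026] prove conditional computational hardness for exp-concave losses. The upper bounds in this line pay a logarithm of the time scale per switch. They also hold for adversarial data, and so cannot extend to general VC classes. Thresholds on $[0,1]$ already have linear adversarial regret.

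**Recurring distributions.** The Forget-me-not Process [Milan et al., 2016] wraps a base model for repeating sources under logarithmic loss, and is closest to TRIM in purpose. Gafni et al. [2026] match the Oracle rate up to logarithmic factors for separated scalar means with $\tilde O(\sqrt T)$ changes. Wu et al. [2023] treat VC classes under changing feature distributions, but compete with one fixed hypothesis.

For bounded losses there is also an elementary general baseline. Exponential weights over all task labelings exceeds the Oracle's total regret by $O(\sqrt{Tk\log(emT/k)})$. Corollary 3.2 contains this rate as its most conservative case.

**Adaptive aggregation.** Our router combines known tools: partition specialists [Koolen et al., 2012], multiplicative updates with several rates [Gaillard et al., 2014], and tree priors [Veness et al., 2013]. Aggarwal [2026] uses clipped and penalized updates for heavy tails, and proves upper and lower bounds with a factor $\log(T/n)$ on a single interval of length $n$. RESET [Pasteris et al., 2024] removes logarithms from switching regret, but relearns on every segment. We borrow its summation over a dyadic tree, and its construction for the regime $\log m>d$. Our new step is to chain the training sets and the prediction rounds together (Lemma A.3).

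## 2 Problem formulation

Samples $z_t=(x_t,y_t)\sim\mathcal D_t$, $t\in[T]$, are independent. The fixed, unknown sequence $(\mathcal D_t)$ takes $m$ distinct values, called tasks. It has $k$ maximal constant runs, called segments. A model $\theta\in\Theta$ has loss $l_t(\theta)=L(M(x_t;\theta),y_t)$. The algorithm chooses a distribution over models from the past data, and $l_t^{\mathcal A}$ is the average of $l_t$ under that distribution. We assume measurability, and that expected losses are finite and bounded below.

The set $\Theta$ is arbitrary. We require only that, for known $p\in(1,2]$ and $\sigma>0$,

$$\mathbb E|l_t(\theta)-l_t(\theta')|^p\le\sigma^p\qquad\text{for all }t,\theta,\theta'.\tag{2}$$

The assumptions of (1) imply (2) with $p=2$ and $\sigma=2Dv$. Write $q=1-1/p$. Positive constants $c,C$ depend only on $p$ and may change between occurrences.

Task $j$ occupies a set $\mathcal T_j$ of $T_j$ rounds, in $k_j$ segments. Define

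$$\mathrm{Reg}_j=\sum_{t\in\mathcal T_j}\Big(\mathbb E\,l_t^{\mathcal A}-\inf_\theta\mathbb E\,l_t(\theta)\Big),\qquad Q_j=\sum_{\text{segments }i\text{ of task }j}n_i^{1/p},\qquad Q=\sum_jQ_j.$$

The quantity in (1) is $\mathbb E[\mathrm{Regret}_T]=\sum_j\mathrm{Reg}_j$. Note that $T^{1/p}\le Q\le T^{1/p}k^q$.

A base learner $\mathcal B$ is any map, possibly randomized, from finite samples to $\Theta$. Let $\varepsilon_j(n)$, $n\ge0$, be any nonincreasing upper bound on its expected excess risk on task $j$ after $n$ i.i.d. samples of that task. The algorithm does not know $\varepsilon_j$. Set

$$\mathrm{Orc}_j=\sum_{n=0}^{T_j-1}\varepsilon_j(n).$$

If the true learning curve is nonincreasing, we may take it as $\varepsilon_j$. Then $\mathrm{Orc}_j$ is exactly the Oracle's regret on task $j$.

**Question 2.1** (Hidden identities). How close to $\mathrm{Orc}_j$ can one algorithm stay, on all tasks at once?

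**Question 2.2** (Minimax regret). Which rate should replace (1)?

The second question was posed by Anonymous [n.d.].

## 3 Proposed solution: TRIM algorithm

Section 3.1 defines the algorithm, Section 3.2 states its guarantees, and Section 3.3 treats its computational cost.

### 3.1 Algorithm description

Let $H=\lceil\log_2T\rceil$. A *block of level $h$* is a set $\{i2^h+1,\dots,(i+1)2^h\}\subseteq[2^H]$ with $i$ an integer. A set $W\subseteq[2^H]$ *splits* a block if the block meets both $W$ and its complement. Let $\mathrm{sp}(W)$ be the number of blocks that $W$ splits.

Generate a random set recursively, starting from the block $[2^H]$. A block with at least two elements is included, excluded, or divided into halves that are treated independently, each with probability $1/3$. A singleton is included with probability $1/2$. Call the resulting law $\pi$. Dividing exactly the blocks split by $W$ generates $W$ in $2\,\mathrm{sp}(W)+1$ decisions, so

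$$\pi(W)\ge3^{-2\mathrm{sp}(W)-1}.$$

For an integer budget $b\ge1$, let $\mathcal S_b$ consist of all unions of at most $b$ blocks of a common level. An *expert* is a pair $a=(S,r)$, with training set $S\in\mathcal S_b$ and rate index $r\in\{0,\dots,H\}$. Its prior weight, penalty and rate are

$$\omega(a)=3^{-2\mathrm{sp}(S)-1}\,2^{r-H-1},\qquad\kappa_a=2^{-r-2},\qquad\eta_a=\kappa_a^{1/p}/\sigma.$$

The prior weights sum to at most one.

**Algorithm 1** TRIM

*Input:* $\mathcal B,T,p,\sigma,b$. For $t=1,\dots,T$:

1. **Training.** For each $S\in\mathcal S_b$, set $\theta_{t,S}=\mathcal B\big((z_s)_{s\in S,\,s<t}\big)$.
2. **Routing.** For each expert $a$, set
$$w_t(a)=\omega(a)\,\mathbb E_{W\sim\pi}\Big[\mathbb 1(t\in W)\prod_{s\in W,\,s<t}f_s(a)\Big].$$
Draw $a=(S,r)$ with probability proportional to $\eta_aw_t(a)$, and predict with $\theta_{t,S}$.
3. **Scoring.** Observe $z_t$. For each $a=(S,r)$, set
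$$\Delta_t(S)=l_t^{\mathcal A}-l_t(\theta_{t,S}),\qquad f_t(a)=1+\max\{\eta_a\Delta_t(S),-\tfrac12\}-\kappa_a.$$

The set $W$ is a guess of the rounds on which an expert is useful. Each guess is scored only on its own rounds, so it keeps its weight while its task is absent.

### 3.2 Theoretical analysis and insights into the cost of hidden identities

We begin with Question 2.1. All proofs are in the Appendix.

**Theorem 3.1** (Per-task guarantee). *Assume (2) and let $b\ge T$. For every base learner, every task $j$ and every $\delta\in(0,1]$, TRIM satisfies both*

$$\mathrm{Reg}_j\le(1+\delta)\mathrm{Orc}_j+C\sigma\,T_j^{1/p}\Big(k_j\log\frac{eT}{\delta T_j}\Big)^q,\tag{3}$$

$$\mathrm{Reg}_j\le(1+\delta)\mathrm{Orc}_j+C\sigma\,\delta^{-1/p}\,Q_j\Big(\log\frac{eQ}{Q_j}\Big)^q.\tag{4}$$

*If $\varepsilon_j(n)\le Gn^{-q}$ for all $n\ge1$, then (4) holds for every $b\ge1$ with the additional term $CGb^{-q}Q_j/\delta$.*

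**Corollary 3.2** (Total regret). *Under (2), for $b\ge T$ and every $\delta\in(0,1]$,*

$$\mathbb E[\mathrm{Regret}_T]\le(1+\delta)\sum_j\mathrm{Orc}_j+C\sigma\min\Big\{T^{1/p}\Big(k\log\frac{em}\delta\Big)^q,\ \delta^{-1/p}Q\log^q(em)\Big\}.$$

**Separating learning from recognition.** Beyond the scale $\sigma$, the model class enters only through $\mathrm{Orc}_j$. Nonincreasing i.i.d. excess-risk bounds therefore transfer to Adaptive CL, including dimension-free and distribution-dependent ones. Bound (3) is also unaffected by how many other tasks there are and how often they switch.

One can always take $\varepsilon_j\le\sigma$. Then $\delta=(k/T)^q$ recovers the elementary baseline of Section 1.2, with coefficient one on the Oracle. Any fixed $\delta$ removes its factor $\log(T/k)$.

For Question 2.2 we consider two settings, with $d\ge1$.

- **(L)** $\Theta\subseteq\mathbb R^d$ is compact, $\sup_\theta\|\theta\|_2\le D$, and $|l_t(\theta)-l_t(\theta')|\le Z_t\|\theta-\theta'\|_2$ with $\mathbb EZ_t^p\le v^p$. Put $\sigma=2Dv$. The case $p=2$ is the setting of (1).
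- **(V)** The models are binary classifiers forming a class of VC dimension $d$, and the loss is zero-one. Put $p=2$ and $\sigma=1$.

**Theorem 3.3** (Minimax regret). *In both settings the following hold.*

1. *There is a base learner with which TRIM, for any $b\ge d$, satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le C\sigma\Big(d^q\sum_jT_j^{1/p}+Q\log^q(em)\Big)\le C\sigma T^{1/p}\big(md+k\log(em)\big)^q.$$
2. *Let $2\le m\le k\le T$. Over streams with at most $m$ tasks and $k$ segments, the minimax regret is, up to factors depending only on $p$,*
$$\sigma\min\Big\{T,\ T^{1/p}\big(md+k\min\{d,\log m\}\big)^q\Big\}.\tag{5}$$

*In (V) the lower bound holds for every class. In (L) it holds for the ball with a suitable model class and loss.*

**When memory helps.** Both $\log T$ factors in (1) can be removed, and TRIM is minimax optimal whenever $\log m\le d$. Beyond that point, naming an old task is as hard as relearning it, and a restarting method attains (5).

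We next show that the factor $\log(T/T_j)$ in (3) is needed even with two tasks. Let $T=KRn$, with $R\ge2$ even and $n\ge\log R$. Divide time into $K$ frames, each made of $R$ slots of length $n$. Task 1 occupies one slot per frame, and task 2 occupies the rest. For $\Theta=\{-1,1\}$, bound (3) with the base learner of Theorem 3.3 gives

$$\mathrm{Reg}_1\le C\sigma Kn^{1/p}\log^qR,\qquad\mathrm{Reg}_2\le C\sigma K(Rn)^{1/p}.$$

**Proposition 3.4** (Rare tasks). *For every algorithm there is such a stream, satisfying (2), on which*

$$\mathrm{Reg}_1\ge c\sigma Kn^{1/p}\log^qR\qquad\text{or}\qquad\mathrm{Reg}_2\ge c\sigma K(Rn)^{1/p}R^{q/2}.$$

Thus improving the rare task by more than a constant factor costs the frequent task a power of $R$.

### 3.3 Implementation with a training budget

The average over $W$ in Algorithm 1 can be computed exactly in $O(T)$ operations. TRIM therefore needs $(2T)^{O(b)}$ arithmetic operations, loss evaluations and calls to $\mathcal B$ (Appendix B.1). With $b=d$ this has the same form as the cost of running LEARN on a grid. A constant $b$ gives a polynomial-time reduction, at the price of the additional term in Theorem 3.1.

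Exponential dependence on $b$ is necessary in the following model. A *black-box wrapper* may call $\mathcal B$ on lists of past rounds. It observes only the losses of the returned models, and it must play a returned model.

**Proposition 3.5** (Training calls). *Let $b\ge2$, $T=kn$ and $G>0$. There are two tasks and a base learner with $\varepsilon_j(s)\le Gs^{-q}$ for which the following holds. Every black-box wrapper making at most $2^{b-2}$ calls has regret at least $\frac12Gb^{-q}kn^{1/p}$ on some stream with at most $k$ segments.*

Since $Q\le kn^{1/p}$, this matches the order of the additional term in Theorem 3.1 at $\delta=1$.

## 4 Conclusion

Hidden task identities cost an overhead that is independent of the complexity of the model class, and this overhead can be controlled task by task. Together with matching lower bounds, this yields the minimax regret of Adaptive CL up to constants. Our results concern expected regret and assume that $T$, $p$ and $\sigma$ are known. TRIM is a theoretical construction, and we report no experiments. We leave open whether the factor $1+\delta$ can be replaced by one at no further cost.

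## References

V. Aggarwal. Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258, 2026.

Anonymous. Adaptive continual learning: Rapid adaptation and knowledge refinement. Manuscript under double-blind review, n.d.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

M.-F. Balcan, T. Dick, and D. Sharma. Learning piecewise Lipschitz functions in changing environments. *AISTATS*, 2020.

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 3, 2002.

T. Gafni, G. Iyengar, and A. Zeevi. Data reuse in non-stationary learning. arXiv:2610.10340, 2026.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. *NeurIPS*, 2020.

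W. M. Koolen, D. Adamskiy, and M. K. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.

W. M. Koolen and T. van Erven. Freezing and sleeping: Tracking experts that learn by evolving past posteriors. arXiv preprint, 2010.

K. Milan, J. Veness, J. Kirkpatrick, M. Bowling, A. Koop, and D. Hassabis. The Forget-me-not Process. *NIPS*, 2016.

S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.

J. Robinson and M. Herbster. Improved regret bounds for tracking experts with memory. *NeurIPS*, 2021.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Veness, M. White, M. Bowling, and A. György. Partition tree weighting. *Data Compression Conference*, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. *COLT*, 2023.

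K. Zheng, H. Luo, I. Diakonikolas, and L. Wang. Equipping experts/bandits with long-term memory. *NeurIPS*, 2019.

## A Theoretical analysis

### A.1 Proof of Theorem 3.1

The proof uses three lemmas. Lemma A.1 compares TRIM with one training set on one set of rounds. Lemma A.2 counts blocks. Lemma A.3 combines comparisons at all resolutions.

**Lemma A.1.** *For fixed $S\in\mathcal S_b$ and $W\subseteq[T]$, put $\Lambda=1+\mathrm{sp}(S)+\mathrm{sp}(W)$. Then*

$$\sum_{t\in W}\mathbb E\,\Delta_t(S)\le26\,\sigma|W|^{1/p}\Lambda^q.$$

*Proof.* Let $\mathbb E_t$ condition on $z_1,\dots,z_{t-1}$ and on the random seeds of $\mathcal B$. By (2) and Jensen's inequality, $\mathbb E_t|\Delta_t(S)|^p\le\sigma^p$. This proves the claim when $|W|\le\Lambda$, so assume $|W|>\Lambda$.

For $\psi(x)=\max\{x,-1/2\}$ we have

$$\psi(x)\le x+|x|^p,\qquad\log(1+\psi(x))\ge x-|x|^p.$$

To check these, note that $\min\{x^2,|x|\}\le|x|^p$. For $x\ge-1/2$, use $x-\log(1+x)\le\min\{x^2,|x|\}$. For $x<-1/2$, use $|x|-1/2\le\min\{x^2,|x|\}$ and $x+\log2\le1/4\le|x|^p$.

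For each expert $a=(S,r)$ we have $\mathbb E_t|\eta_a\Delta_t(S)|^p\le\kappa_a\le1/4$. Moreover,

$$f_t(a)\ge\big(1+\psi(\eta_a\Delta_t(S))\big)(1-2\kappa_a)>0,\qquad\log(1-2\kappa_a)\ge-4\kappa_a.$$

Hence

$$\mathbb E_tf_t(a)\le1+\eta_a\mathbb E_t\Delta_t(S),\qquad\mathbb E_t\log f_t(a)\ge\eta_a\mathbb E_t\Delta_t(S)-5\kappa_a.\tag{6}$$

Define the potential

$$\Phi_t=\sum_a\omega(a)\sum_{W'}\pi(W')\prod_{s\in W',\,s\le t}f_s(a).$$

Its increment is $\Phi_t-\Phi_{t-1}=\sum_aw_t(a)(f_t(a)-1)$. The routing rule gives $\sum_{a=(S',r)}w_t(a)\eta_a\Delta_t(S')=0$. By (6), $\mathbb E\Phi_T\le\Phi_0\le1$.

Keep only the term of $\Phi_T$ indexed by $a=(S,r)$ and $W$. Jensen's inequality and (6) give

$$\eta_a\sum_{t\in W}\mathbb E\Delta_t(S)\le\log\frac1{\omega(a)\pi(W)}+5\kappa_a|W|.\tag{7}$$

Choose $r$ with $2^r\le|W|/\Lambda<2^{r+1}$. Every block that contains a given point of $W$ and is longer than $|W|$ is split. So $\mathrm{sp}(W)\ge H-\log_2|W|$, and

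$$H+1-r\le\mathrm{sp}(W)+\log_2\Lambda+2\le2\Lambda.$$

The logarithm in (7) is therefore at most $2\Lambda\log3+2\Lambda\log2\le4\Lambda$. Finally, $5\kappa_a|W|\le2.5\Lambda$ and $1/\eta_a\le4\sigma(|W|/\Lambda)^{1/p}$. □

Partition $[2^H]$ into the $k$ segments and the padding $[2^H]\setminus[T]$. A *leaf* is a maximal block contained in one part. A block contained in no part is *mixed*. The leaves partition $[2^H]$.

**Lemma A.2.** *The leaves inside $\mathcal T_j$ satisfy $\sum_I|I|^{1/p}\le7Q_j$. The sum of $|I|^{1/p}$ over all leaves and mixed blocks is at most $CQ$.*

*Proof.* A part contains at most two leaves of each level. Indeed, if it contained three, it would contain the parent of the middle one. A part of length $n$ thus contributes at most $2n^{1/p}/(1-2^{-1/p})\le7n^{1/p}$. The padding is shorter than $T$, so the sum $X$ over all leaves is at most $14Q$.

Let $Y$ be the sum over mixed blocks. The two halves of a mixed block $I$ are leaves or mixed, and together contribute $2^q|I|^{1/p}$. Hence $2^qY\le X+Y$, which gives $Y\le X/(2^q-1)$. □

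Fix $j$ and $\delta$. Let $V_h$ be the union of the level-$h$ blocks contained in $\mathcal T_j$, with $V_{H+1}=\emptyset$. Thus $\mathcal T_j=V_0\supseteq V_1\supseteq\cdots$. Put

$$e_h=|\mathcal T_j\setminus V_h|,\qquad\Lambda_h=1+2\,\mathrm{sp}(V_h)+3(H-h).$$

**Lemma A.3.** *For each $g\in\{0,\dots,H\}$ there is a partition $W_0,\dots,W_g$ of $\mathcal T_j$, possibly with empty parts, such that*

$$|W_h|\le2e_{h+1}/\delta+2^{h+1}\qquad(h<g)\tag{8}$$

*and*

$$\mathrm{Reg}_j\le(1+\delta)\mathrm{Orc}_j+26\sigma\sum_{h=0}^g|W_h|^{1/p}\Lambda_h^q+\mathbb 1(b<T)\sum_{h=0}^g|W_h|\,\varepsilon_j(b2^h).\tag{9}$$

*Proof.* We use resolution $h$ only after $V_h$ has supplied enough data to make the trimmed rounds negligible.

*Construction.* Let $\tau_h$ be the smallest multiple of $2^h$ in $[0,2^H]$ with $|V_h\cap[\tau_h]|\ge e_h/\delta$. If there is none, set $\tau_h=2^H$. Then $\tau_0=0$. Also $\tau_h\le\tau_{h+1}$, because a value that qualifies at level $h+1$ qualifies at level $h$.

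The sets $U_h=V_h\setminus[\tau_h]$ are therefore nested, with $U_0=\mathcal T_j$. Define $W_h=U_h\setminus U_{h+1}$ for $h<g$, and $W_g=U_g$. The choice of $\tau_h$ gives $|V_h\cap[\tau_h]|\le e_h/\delta+2^h$. Hence $|\mathcal T_j\setminus U_h|\le2e_h/\delta+2^h$, which proves (8).

Let $S_h\in\mathcal S_b$ be the union of the first $b$ level-$h$ blocks of $V_h$, or of all of them if there are fewer.

*Routing cost.* A block split by a Boolean combination of sets is split by one of those sets. A block split by $V_{h+1}$ meets $V_h$ and is not contained in $\mathcal T_j$, so it is split by $V_h$. An initial interval whose length is a multiple of $2^h$ splits at most $H-h$ blocks. Consequently,

$$\mathrm{sp}(W_h)\le\mathrm{sp}(V_h)+2(H-h),\qquad\mathrm{sp}(S_h)\le\mathrm{sp}(V_h)+(H-h).$$

Applying Lemma A.1 to each pair $(S_h,W_h)$ gives the second term of (9).

*Learning cost.* Take $t\in W_h$. Put $n=|\mathcal T_j\cap[t-1]|$ and $s=|V_h\cap[t-1]|$. Since $t>\tau_h$, we have $s\ge e_h/\delta$, and so $n\le s+e_h\le(1+\delta)s$.

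The model $\theta_{t,S_h}$ is trained on $\min\{s,b2^h\}$ i.i.d. samples of task $j$, independent of $z_t$. Its expected excess risk is at most

$$\varepsilon_j\big(\lceil n/(1+\delta)\rceil\big)+\mathbb 1(b<T)\,\varepsilon_j(b2^h).$$

As $t$ runs over $\mathcal T_j$, the count $n$ runs over $0,\dots,T_j-1$. On this range, $\varepsilon_j$ is a nonnegative combination of the functions $\mathbb 1(\cdot\le i)$ with $0\le i<T_j$. At most $(1+\delta)(i+1)$ values of $n$ satisfy $\lceil n/(1+\delta)\rceil\le i$. The first summands therefore total at most $(1+\delta)\mathrm{Orc}_j$. □

We now derive the theorem from two choices of $g$.

**Proof of (3).** Let $g$ be the smallest nonnegative integer with $2^g\ge\delta T_j/k_j$. Then $g\le H$. Trimming removes fewer than $2^h$ rounds from each end of a segment, so $e_h\le2k_j2^h$. For $h<g$, (8) and the minimality of $g$ give

$$|W_h|\le10k_j2^h/\delta\le20\,T_j2^{h-g}.$$

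The last bound also holds for $|W_g|$.

The set $V_h$ is a union of at most $k_j$ intervals. It splits no block of level at most $h$, and at most $\min\{2k_j,2^{H-i}\}$ blocks of level $i>h$. Since $2^{H-h}/k_j\le2^{g-h}\cdot2T/(\delta T_j)$, we get

$$\Lambda_h\le1+7\sum_{i=h+1}^H\min\{k_j,2^{H-i}\}\le Ck_j(1+g-h)\log\frac{eT}{\delta T_j}.$$

Substituting in (9) and using $\sum_{i\ge0}2^{-i/p}(1+i)^q<\infty$ proves (3).

**Proof of (4).** Let $\mathcal L$ be the set of leaves inside $\mathcal T_j$, and let $g$ be their largest level. Then $2^{g/p}\le Q_j$. Segments of one task are never adjacent, so $V_h$ is the union of the leaves in $\mathcal L$ of level at least $h$. In particular $e_{g+1}=T_j$, so (8) also holds for $h=g$. By Lemma A.2,

$$\sum_{h\le g}2^{-hq}|W_h|\le\frac2\delta\sum_{I\in\mathcal L}|I|\sum_{h:\,2^h\ge|I|}2^{-hq}+2\sum_{h\le g}2^{h/p}\le\frac{CQ_j}\delta.\tag{10}$$

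A block split by $V_h$ is mixed, and is a proper ancestor of a leaf in $\mathcal L$ of level at least $h$. Thus, for every integer $u\ge0$,

$$\mathrm{sp}(V_h)\le u\cdot\#\{I\in\mathcal L:|I|\ge2^h\}+\#\{I\text{ mixed}:|I|>2^{h+u}\}.$$

Multiply by $2^{h/p}$, sum over $h$, and apply Lemma A.2. This gives

$$\sum_{h\le g}2^{h/p}\,\mathrm{sp}(V_h)\le C\big(uQ_j+2^{-u/p}Q\big).$$

For $h\le g$, the set $V_h$ splits all $H-g$ proper ancestors of a level-$g$ leaf in $\mathcal L$. Hence $\Lambda_h\le1+5\,\mathrm{sp}(V_h)+3(g-h)$. Taking $u=\lceil p\log_2(Q/Q_j)\rceil$ yields

$$\sum_{h\le g}2^{h/p}\Lambda_h\le CQ_j\log(eQ/Q_j).\tag{11}$$

By Hölder's inequality, (10) and (11),

$$\sum_{h\le g}|W_h|^{1/p}\Lambda_h^q=\sum_{h\le g}\big(2^{-hq}|W_h|\big)^{1/p}\big(2^{h/p}\Lambda_h\big)^q\le C\delta^{-1/p}Q_j\log^q(eQ/Q_j).$$

This proves (4). If $\varepsilon_j(n)\le Gn^{-q}$, then (10) bounds the last term of (9) by $CGb^{-q}Q_j/\delta$. □

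### A.2 Proof of Corollary 3.2

For a probability vector $(\nu_j)_{j\le m}$ and $\alpha\in(0,1]$, Jensen's inequality gives

$$\sum_j\nu_j\log^\alpha\frac e{\delta\nu_j}\le\log^\alpha\frac{em}\delta.$$

To sum (4), use this inequality with $\nu_j=Q_j/Q$, $\alpha=q$ and $1$ in place of $\delta$. To sum (3), first apply Hölder's inequality:

$$\sum_jT_j^{1/p}k_j^q\log^q\frac{eT}{\delta T_j}\le k^q\Big(\sum_jT_j\log^{p-1}\frac{eT}{\delta T_j}\Big)^{1/p}.$$

Then take $\nu_j=T_j/T$ and $\alpha=p-1$. □

### A.3 Proof of Theorem 3.3

**Base learners.** We use symmetrization and two standard facts [Vershynin, 2018, Chapter 8].

- For a class of indicator functions of VC dimension $d$, the expected supremum of the absolute deviations between empirical and true means on $n$ i.i.d. samples is at most $C\sqrt{d/n}$.
- (Dudley's inequality.) A centered process with sub-Gaussian increments in a metric with covering numbers $\mathcal N(u)$ satisfies $\mathbb E\sup_\theta|X_\theta-X_{\theta_0}|\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$.

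In (V), the first fact shows that empirical risk minimization has expected excess risk at most $C\sqrt{d/n}$.

In (L), we may take $Z_i$ to be the Lipschitz constant of $l_i$, which is a function of the sample. Fix $\theta_0\in\Theta$ and $\tau=v(n/d)^{1/p}$. Let $\mathcal B$ minimize

$$\widehat F(\theta)=\frac1n\sum_{i=1}^n\big(l_i(\theta)-l_i(\theta_0)\big)\mathbb 1(Z_i\le\tau).$$

Truncation changes the mean of $\widehat F(\theta)$ by at most $2Dv^p\tau^{1-p}=\sigma(d/n)^q$.

Given the data, the symmetrized process vanishes at $\theta_0$. It is sub-Gaussian for the metric $n^{-1}\big(\sum_iZ_i^2\mathbb 1(Z_i\le\tau)\big)^{1/2}\|\theta-\theta'\|_2$. The set $\Theta$ has diameter at most $2D$ and Euclidean covering numbers at most $(1+2D/u)^d$. Dudley's and Jensen's inequalities give

$$\mathbb E\sup_\theta|\widehat F(\theta)-\mathbb E\widehat F(\theta)|\le CD\sqrt{dv^p\tau^{2-p}/n}\le C\sigma(d/n)^q.$$

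The expected excess risk is at most twice the sum of these two errors.

In both settings we may thus take $\varepsilon_j(n)=C\sigma\min\{1,(d/n)^q\}$, with $\varepsilon_j(0)=C\sigma$. Then $\mathrm{Orc}_j\le C\sigma d^qT_j^{1/p}$. Apply the last part of Theorem 3.1 with $\delta=1$ and $G=C\sigma d^q$, and sum as in Appendix A.2. Since $\sum_jT_j^{1/p}\le T^{1/p}m^q$, part 1 follows.

**Upper bound in (5).** Every algorithm has regret at most $\sigma T$, and part 1 covers $\log m\le d$. For $\log m>d$ we use the recursion of Pasteris et al. [2024] with our scoring rule.

Each block $I$ has a predictor that runs on $I\cap[T]$ and mixes two experts. The first is $\mathcal B$ trained on the earlier rounds of $I$. The second is the predictor of the half of $I$ containing the current round. For a singleton, the second expert equals the first.

The two weights start at $1/2$ and are multiplied by the scoring factors of Algorithm 1, with $\kappa=1/(4|I|)$ and $\eta=\kappa^{1/p}/\sigma$. The argument leading to (7) bounds the expected regret to either expert by $(\log2+5/4)/\eta\le8\sigma|I|^{1/p}$.

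Play the predictor of $[2^H]$. Compare with the second expert at mixed blocks and with the first at leaves. On a leaf $I$, the first expert has regret at most $C\sigma d^q|I|^{1/p}$. By Lemma A.2, the total regret is at most $C\sigma d^qQ\le C\sigma T^{1/p}(kd)^q$.

**Lower bound in (5).** We use Assouad's method [Tsybakov, 2009]. We need inputs $x\in[d]$ and predictions $M(x;\theta)\in[-1,1]$ that realize all $2^d$ sign patterns.

In (V), take a shattered set. In (L), a maximal $D/2$-separated subset of the ball has at least $2^d$ points, by comparison of volumes. Assign all sign patterns to $2^d$ of these points. Each coordinate is $4/D$-Lipschitz on them. Extend it to the ball with the same constant, using McShane's extension, and clip to $[-1,1]$.

Use the loss $-yM(x;\theta)$. For $d'\le d$ and $\zeta\in\{\pm1\}^{d'}$, define a task $P_\zeta$ as follows. The input $x$ is uniform on $[d']$. The label is $0$ with probability $1-\lambda$, and $\pm A\zeta_x$ with probability $\lambda(1\pm\gamma)/2$. The excess risk of $\theta$ is

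$$\frac{\lambda\gamma A}{d'}\sum_{x\le d'}\big(1-\zeta_xM(x;\theta)\big).\tag{12}$$

For $\gamma\le1/3$, tasks that differ in one sign have Kullback–Leibler divergence

$$\frac{\lambda\gamma}{d'}\log\frac{1+\gamma}{1-\gamma}\le\frac{3\lambda\gamma^2}{d'}.\tag{13}$$

Divide $[T]$ into $K$ intervals of length at most $n=\lceil T/K\rceil$, and draw an independent uniform $\zeta$ for each. Put $\mu=\min\{1,d'/n\}$ and choose the parameters as follows.

- In (L), take $\lambda=\mu$, $\gamma=1/3$ and $A=Dv\lambda^{-1/p}/4$. Then $Z=4|y|/D$ satisfies $\mathbb EZ^p=v^p$.
- In (V), take $\lambda=1$, $\gamma=\sqrt\mu/3$ and $A=1/2$. Then the loss equals the zero-one loss minus $1/2$.

In both cases $\lambda\gamma^2=\mu/9$ and $\lambda\gamma A\ge\sigma\mu^q/24$.

Fix a round, and condition on all signs except the current $\zeta_x$. By (13), the two possible laws of the past have divergence at most $1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. The played model $\hat\theta_t$ therefore satisfies $\mathbb E[\zeta_xM(x;\hat\theta_t)]\le1/2$. By (12), some fixed choice of the signs forces regret at least

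$$\sigma T\mu^q/48\ge c\sigma\min\{T,\ T^{1/p}(Kd')^q\}.$$

Apply this with $(K,d')=(m,d)$, and with $(K,d')=(k,\min\{d,\lfloor\log_2m\rfloor\})$. Both choices give at most $k$ segments and at most $m$ tasks. The larger of the two bounds is at least a constant times (5). □

### A.4 Proof of Proposition 3.4

We apply in each frame a testing argument of the kind that Aggarwal [2026] uses for one interval. Take the tasks $P_{+1}$ and $P_{-1}$ above as tasks 1 and 2, with $d'=1$, $M(x;\theta)=\theta$ and

$$\gamma=\frac13,\qquad\lambda=\frac{3q\log R}{4n},\qquad A=\frac{\sigma\lambda^{-1/p}}2.$$

Then (2) holds, and the wrong action costs $\Gamma=\sigma\lambda^q/3$. In each frame, choose the slot $J$ of task 1 independently and uniformly.

Consider a round $t$ in slot $i\le R/2$. Let $\beta_t$ be the probability of playing $-1$ given $J=i$. Let $\alpha_t$ be the probability of playing $+1$ given $J>i$. The two conditional laws of the past differ in fewer than $n$ samples. By (13) and data processing,

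$$(1-\beta_t)\log(1/\alpha_t)-\log2\le n\lambda/3=(q/4)\log R.$$

If $\beta_t<1/2$, this gives $\alpha_t\ge R^{-q/2}/4$. In all cases, $\beta_t+2R^{q/2}\alpha_t\ge1/2$.

There are $T/2$ such rounds, with $\Pr(J=i)=1/R$ and $\Pr(J>i)\ge1/2$. On average over the schedules, and hence for some schedule,

$$R\,\mathrm{Reg}_1+4R^{q/2}\,\mathrm{Reg}_2\ge\Gamma T/4.$$

One of the two summands is at least $\Gamma KRn/8$. Since $\Gamma n=c\sigma n^{1/p}\log^qR$ and $R^{1-q/2}=R^{1/p}R^{q/2}$, the claim follows. □

## B Computation

### B.1 Derivation of the routing recursion

Given numbers $\xi_s$, define

$$F(\{s\})=\frac{1+\xi_s}2,\qquad F(I)=\frac13\Big(1+\prod_{s\in I}\xi_s+F(I')F(I'')\Big),$$

where $I'$ and $I''$ are the halves of the block $I$. By the definition of $\pi$, we have $F([2^H])=\mathbb E_{W\sim\pi}\prod_{s\in W}\xi_s$. Computing the products and the values of $F$ from the bottom up takes $O(T)$ operations.

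Set $\xi_s=f_s(a)$ for $s<t$ and $\xi_s=1$ for $s>t$. Then $w_t(a)/\omega(a)$ is the value of $F([2^H])$ at $\xi_t=1$ minus its value at $\xi_t=0$. Since $|\mathcal S_b|\le(H+1)(2T)^b$, the total cost is $(2T)^{O(b)}$.

### B.2 Proof of Proposition 3.5

Let $\Theta=\{0,1\}$ and $l_t(\theta)=\Gamma(1-\theta)$, where $\Gamma=G(bn)^{-q}$. A sample of task $j\in\{1,2\}$ consists of $j$ and an independent uniform tag in $[0,1]$. The base learner returns $1$ exactly when its input has at least $bn$ distinct samples and comes from a single task. Its learning curve is $\Gamma\,\mathbb 1(s<bn)\le Gs^{-q}$.

Assign an independent uniform task to each of $k$ consecutive intervals of length $n$. Fix the wrapper's random seed, and consider the calls it makes when every call returns $0$. These calls do not depend on the assignment.

A call on at least $bn$ distinct rounds touches at least $b$ intervals. It therefore comes from a single task with probability at most $2^{1-b}$. By a union bound, with probability at least $1/2$ none of the at most $2^{b-2}$ calls returns $1$. On that event the regret is $\Gamma T=Gb^{-q}kn^{1/p}$. Averaging over the seed and fixing a worst assignment completes the proof. □
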